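# HOW WELL DO RANK INEQUALITIES APPROXIMATE THE BIPARTITE SUBGRAPH POLYTOPE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank inequalities of the bipartite subgraph polytope give the exact value of every unweighted max-cut problem. We show that for nonnegative weights their worst-case integrality gap on $n$ nodes is $2-2^{-(1+o(1))\log^* n}$. Thus all of them together are asymptotically no better than the trivial inequalities, but examples showing this must be enormous. For fixed $1/2<\beta<1$, consider graphs in which every subgraph has a cut containing at least a fraction $1-\varepsilon$ of its edges, while under some weighting no cut has more than a fraction $\beta$ of the weight. We prove that their least order is a tower of twos of height $\log_2(1/\varepsilon)+O(1)$. Both results extend to the system of all valid inequalities with integral coefficients of absolute value at most $K$, with $n$ replaced by $\log n/\log(K+1)$. In particular, the gap of this system tends to 2 if and only if $K=n^{o(1)}$.

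## 1. Introduction and notation

Barahona, Grötschel and Mahjoub (1985) found several classes of facets of the bipartite subgraph polytope defined by rank inequalities, that is, by inequalities with 0/1 coefficients. They asked for a characterization of all such facets, and they also constructed facets with coefficients of quadratic size. Here we determine how well the polytope could be approximated if their list of rank facets were completed, or if all facets with coefficients up to a given size were known. The results, and their relation to earlier work, are described in §2.

Graphs $G=[V,E]$ are finite and simple, and the *order* of $G$ is $|V|$. For $W\subseteq V$, the sets $E(W)$ and $\delta(W)$ consist of the edges with two endnodes, respectively exactly one endnode, in $W$. For disjoint $U,W\subseteq V$ we write $[U:W]$ for the set of edges between them. A *weighting* is a vector $w\in\mathbb R^E_+$, and $w(F)=\sum_{e\in F}w_e$. Put

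$$\operatorname{mc}(w):=\max_{W\subseteq V}w(\delta(W)),\qquad d(w):=w(E)-\operatorname{mc}(w).$$

Then $\operatorname{mc}(w)\ge w(E)/2$, and $d(w)$ is the least weight of an edge set whose removal leaves a bipartite graph.

We write $[N]=\{1,\dots,N\}$ and take logarithms to base 2. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. The least integer $h\ge0$ with $t\le\operatorname{tow}(h)$ is denoted by $\log^*t$.

Two standard tail bounds are used. By Hoeffding's inequality, a sum of $s$ independent $[0,1]$-valued variables deviates from its mean by more than $\lambda$ in a given direction with probability at most $\exp(-2\lambda^2/s)$. By Chernoff's inequality, a binomial variable of mean at most $\mu$ deviates from its mean by more than $\eta\mu$, where $0<\eta\le1$, with probability at most $2\exp(-\eta^2\mu/3)$.

## 2. Relaxations of $P_B(G)$ with bounded coefficients

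The *bipartite subgraph polytope* $P_B(G)$ has as its vertices the incidence vectors of the bipartite edge sets of $G$. The maximum of a weighting $w$ over it is $\operatorname{mc}(w)$. For an integer $K\ge1$ let

$$P_K(G):=\{x\in\mathbb R^E_+\mid c^Tx\le \operatorname{mc}(c)\text{ for all }c\in\{0,1,\dots,K\}^E\}.\tag{2.1}$$

Thus $P_1(G)$ is given by nonnegativity and all rank inequalities, and $P_B(G)\subseteq P_K(G)\subseteq[0,1]^E$. A valid inequality for $P_B(G)$ stays valid when its negative coefficients are replaced by zero. Hence $P_K(G)$ satisfies every valid inequality whose left-hand coefficients are integers of absolute value at most $K$.

For $n\ge2$ define the *integrality gap*

$$\gamma(n,K):=\sup\frac{w^Tx}{\operatorname{mc}(w)},$$

where $G$ ranges over the graphs of order at most $n$, $w$ over the nonzero weightings, and $x$ over $P_K(G)$. The trivial inequalities $0\le x_e\le1$ already give $\gamma(n,K)\le2$.

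**THEOREM 2.2.** *Let $n\ge2$, $K\ge1$ and $L=\log^*\big(\log n/\log(K+1)\big)$. Then*

$$2^{-L-50}\ \le\ 2-\gamma(n,K)\ \le\ 2^{-L+\log^*L+10}.$$

*In particular, $\gamma(n,1)=2-2^{-(1+o(1))\log^*n}$, and $\gamma(n,K(n))\to2$ if and only if $K(n)=n^{o(1)}$.*

Call $G$ *$(\varepsilon,K)$-bipartite* if $d(c)\le\varepsilon\,c(E)$ for all $c\in\{0,\dots,K\}^E$. For $0<\varepsilon\le1$ this says that $(1-\varepsilon,\dots,1-\varepsilon)\in P_K(G)$. For $K=1$ it says that every subgraph can be made bipartite by deleting at most a fraction $\varepsilon$ of its edges. The property is inherited by subgraphs.

**THEOREM 2.3.** *Fix $1/2<\beta<1$. For all $0<\varepsilon\le1/2$ and $K\ge1$ there is an $(\varepsilon,K)$-bipartite graph with a nonzero weighting $w$ such that $\operatorname{mc}(w)\le\beta\,w(E)$. The least order $n$ of such a graph satisfies*

$$\log^*\frac{\log n}{\log(K+1)}=\log\frac1\varepsilon+O(1),$$

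*where the implied constant depends only on $\beta$.*

Gaps tending to 2 are known for the odd cycle relaxation (Poljak and Tuza (1994)) and for the Sherali–Adams hierarchy (Charikar, Makarychev and Makarychev (2009)). Kothari, Meka and Raghavendra (2017) obtained a gap of $2-\varepsilon$ for all linear relaxations of size at most $2^{n^{c(\varepsilon)}}$, with a small $c(\varepsilon)>0$. These results do not cover $P_1(G)$, which is defined by $2^{|E|}$ inequalities and is exact for every 0/1 objective. In the other direction, the rounding method of Garg, Vazirani and Yannakakis (1996) gives $2-\gamma(n,1)=\Omega(1/\log n)$ from the odd cycle inequalities alone.

The closest question in the literature is due to Šámal (2015, §6). His fractional cut-covering number equals $\max_w w(E)/\operatorname{mc}(w)$, and he had conjectured that a 0/1 weighting always attains this maximum. Engström, Färnqvist, Jonsson and Thapper (2009) refuted the conjecture with a circular clique. Theorem 2.3 shows that the two maxima can be arbitrarily close to the opposite ends of their common range $[1,2]$, and it determines the tower height needed for this.

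Rödl (1982) constructed graphs of large chromatic number whose subgraphs are all nearly bipartite. Large chromatic number, however, does not force a weighting with small maximum cut; see Šámal (2015, Corollary 2.5). For stable sets, the analogue of our question compares the Hall ratio with the fractional chromatic number. Dvořák, Ossona de Mendez and Wu (2020) showed that the first can be bounded while the second is not. This was strengthened by Steiner (2024), and the recent preprint [17] brings the Hall ratio arbitrarily close to 2. We know of no earlier gap close to 2 for $P_1(G)$, and of no earlier proof that such a gap requires graphs of tower size.

## 3. Selecting a point inside a chain

Both of our bounds are reduced to one problem about ordered sets. A *$k$-chain* in a finite linearly ordered set $X$ is a sequence $a=(a_1\le\dots\le a_k)$ of elements of $X$. Let $I(a):=\{x\in X\mid a_1\le x\le a_k\}$. Two $k$-chains $a,a'$ are *close* if

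$$a_i\le a'_{i+1}\quad\text{and}\quad a'_i\le a_{i+1}\qquad(1\le i<k).$$

A *selector* is a map $\tau$ which assigns to every $k$-chain $a$ an element of $I(a)$. The problem is to find a random selector which usually takes the same value on close chains.

This is a version of the interior point problem of differential privacy, with shared randomness in place of privacy. The recursion in Lemma 3.2 adapts that of Beimel, Nissim and Stemmer (2013). The construction in Lemma 3.4 adapts those of Bun, Nissim, Stemmer and Vadhan (2015) and of Cohen, Lyu, Nelson, Sarlós and Stemmer (2023). The latter authors found the threshold $2^{\log^*|X|}$, up to lower order factors, in the private setting. We prove the versions needed here in full.

The definition of closeness gives the following fact.

**(3.1)** *If $a,a'$ are close, then for every $g$ their numbers of entries less than $g$ differ by at most one. Hence there is at most one index $i$ for which exactly one of $a_i,a'_i$ is less than $g$. The same holds with "at most $g$" in place of "less than $g$".*

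**LEMMA 3.2.** *Let $h\ge0$ and $s\ge1$ be integers, $|X|\le\operatorname{tow}(h)$ and $k=9s2^h$. There is a random selector $\tau$ such that $\Pr[\tau(a)\ne\tau(a')]\le7/s$ for all close $k$-chains $a,a'$ in $X$.*

**PROOF.** Let $p(N,k)$ be the best bound of this kind for $k$-chains in $[N]$. It is nondecreasing in $N$. It is nonincreasing in $k$, since final entries may be ignored. Taking $\tau(a)=a_i$ with $i$ uniformly random gives $p(2,s)\le1/s$, by (3.1). We claim that for all $N,k,s\ge1$,

$$p(N,2k+2s)\le p(\lfloor\log N\rfloor+1,k)+3/s.\tag{3.3}$$

For a $(2k+2s)$-chain $a$ in $[N]$ define nested intervals of integers, and their logarithmic sizes, by

$$J_r(a):=[a_{s+k+1-r},\,a_{2s+k+r}],\qquad b_r(a):=\lfloor\log|J_r(a)|\rfloor\qquad(1\le r\le k).$$

Then $b(a)$ is a $k$-chain in $\{0,\dots,\lfloor\log N\rfloor\}$. If $a,a'$ are close, then $J_r(a)\subseteq J_{r+1}(a')$ and $J_r(a')\subseteq J_{r+1}(a)$, so $b(a),b(a')$ are close.

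Draw independently an optimal random selector $\tau_0$ for these $k$-chains, a uniform $i\in\{s+k+1,\dots,2s+k\}$, and a uniform $i'\in[s]$. Given $a$, let $j=\tau_0(b(a))$, and let $y$ be the largest multiple of $2^j$ not exceeding $a_i$. Set

$$\tau(a):=\begin{cases}y&\text{if }y\ge a_{i'},\\ y+2^j&\text{otherwise.}\end{cases}$$

In the first case $a_1\le y\le a_i$. In the second case $y<a_{s+1}$. The interval $J_k(a)=[a_{s+1},a_{2s+2k}]$ has at least $2^j$ elements and so contains a multiple of $2^j$. Hence $a_i<y+2^j\le a_{2s+2k}$. Thus $\tau$ is a selector.

Let $a,a'$ be close, and fix a $\tau_0$ which gives both the same $j$. Both $a_i$ and $a'_i$ lie in $J_1(a)$. This interval has fewer than $2^{j+1}$ elements, so it contains at most two multiples of $2^j$. The two values of $y$ can differ only if, for one of these multiples $g$, exactly one of $a_i,a'_i$ is less than $g$. By (3.1) this has probability at most $2/s$. If the values of $y$ agree, then by (3.1) the two chains fall into different cases for at most one $i'$. This proves (3.3).

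Now put $N_0=2$, $k_0=s$, and for $i\ge1$

$$N_i=2^{N_{i-1}}-1,\qquad s_i=\lceil s(3/2)^i\rceil,\qquad k_i=2k_{i-1}+2s_i.$$

By induction $N_h\ge\operatorname{tow}(h)+1$. Moreover $k_h2^{-h}\le s+2\sum_{i\ge1}s_i2^{-i}\le7s+2\le9s$. Finally, (3.3) gives $p(N_h,k_h)\le1/s+\sum_{i\ge1}3/s_i\le7/s$. ∎

The next lemma shows that the factor $2^h$ is needed.

**LEMMA 3.4.** *Let $N_0\ge4$ be an integer and $N_{i+1}=N_i^{N_i}$. For every $h\ge0$ there are a finite set $Z$ and $2^h$-chains $a(z,i)$ in $[N_h]$, for $z\in Z$ and $i\in[N_0]$, with the following properties.*

(a) *Chains with the same $z$ are close.*

(b) *If $z,i,i'$ are independent and uniform, then every selector $\tau$ satisfies $\Pr[\tau(a(z,i))=\tau(a(z,i'))]\le5/N_0$.*

**PROOF.** We prove the lemma by induction, with the bound $1/N_0+\sum_{l<h}2/N_l\le5/N_0$ in (b). For $h=0$ take $|Z|=1$ and $a(z,i)=(i)$.

Let $N=N_h$ and $k=2^h$. For $0\le j\le N$, partition $[N^N]$ into consecutive intervals of size $N^j$, called *$j$-blocks*. Let $L_j(y)$ and $R_j(y)$ be the first and last elements of the $j$-block containing $y$. For a $k$-chain $a$ in $[N]$ put

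$$a^y:=\big(L_{a_k}(y),\dots,L_{a_1}(y),R_{a_1}(y),\dots,R_{a_k}(y)\big).$$

The blocks containing $y$ are nested. So $a^y$ is a $2k$-chain, and $a^y,(a')^y$ are close whenever $a,a'$ are. The new family consists of the chains $a(z,i)^y$, with $Z\times[N^N]$ in place of $Z$. It satisfies (a).

Let $\tau$ be a selector for $2k$-chains in $[N^N]$. Let $j_y(a)$ be the least $j$ such that $\tau(a^y)$ and $y$ lie in the same $j$-block. Then $j_y(a)\le a_k$. Hence, for each $y$, the map $\tau_y(a):=\max\{j_y(a),a_1\}$ is a selector for $k$-chains in $[N]$.

Fix $a$ and let $y$ be uniform. The chain $a^y$ depends only on the $a_1$-block of $y$, and this block consists of $N$ blocks of the next smaller size. Therefore $\Pr[j_y(a)<a_1]\le1/N$.

If $\tau(a^y)=\tau((a')^y)$, then $j_y(a)=j_y(a')$. In that case $\tau_y(a)=\tau_y(a')$, unless $j_y(a)<a_1$ or $j_y(a')<a'_1$. Applying the induction hypothesis to each $\tau_y$, we see that the bound in (b) increases by at most $2/N$. ∎

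## 4. Almost bipartite graphs without heavy cuts

In this section we prove the following result.

**THEOREM 4.1.** *Let $h\ge3$ and $K\ge1$ be integers, let $0<\eta\le1/10$, and put $t_0=\operatorname{tow}(h+\log^*(1/\eta)+3)$. There is a $(2^{2-h},K)$-bipartite graph of order at most $(K+1)^{t_0}$ with a nonzero weighting $w$ such that $\operatorname{mc}(w)\le(\frac12+5\eta)\,w(E)$.*

We first build a weighted graph $T$ which has no heavy cut but is covered by overlapping bipartite subgraphs, one for each $j\in[N]$. We then replace the nodes of $T$ by sets of very different sizes. The effect is that, for an inequality with small coefficients, nearly all the weight lies in one of the bipartite subgraphs and in a forest disjoint from it.

Put $N_0=\lceil5/\eta^2\rceil$, take the family of Lemma 3.4, and write $k=2^h$ and $N=N_h$. Note that $N\ge\max\{k,N_0\}$ and $N_0\ge500$.

The nodes of $T$ are all pairs $(a,\sigma)$, where $a$ is a $k$-chain in $[N]$ and $\sigma:I(a)\to\{-1,1\}$. Their number $m$ satisfies $m\le N^k2^N\le2^{2N^2}$. Draw $z,i,i'$ and $\xi\in\{-1,1\}^N$ independently and uniformly. Put $a=a(z,i)$ and $a'=a(z,i')$, and form the two distinct nodes

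$$u=(a,\xi|_{I(a)}),\qquad v=(a',-\xi|_{I(a')}).$$

The edges of $T$ are the unordered pairs which can arise in this way, and the weight $\pi_{uv}$ of an edge is its probability. By construction:

**(4.2)** *If $(a,\sigma)$ and $(a',\sigma')$ are adjacent in $T$, then $a,a'$ are close, and $\sigma(j)=-\sigma'(j)$ for all $j\in I(a)\cap I(a')$.*

The next proof uses the Fourier decoding of the long code, as in Håstad (2001), and the correlated rounding of Kleinberg and Tardos (2002).

**LEMMA 4.3.** $\operatorname{mc}(\pi)\le\frac12+\eta$.

**PROOF.** Describe a cut by a map $\varphi:V(T)\to\{-1,1\}$. Its weight is $\frac12(1-\mathbb E\,\varphi(u)\varphi(v))$. For each chain $a$ expand

$$\varphi(a,\xi|_{I(a)})=\sum_{S\subseteq[N]}\hat\varphi_a(S)\prod_{j\in S}\xi_j.$$

Here $\sum_S\hat\varphi_a(S)^2=1$, and $\hat\varphi_a(S)=0$ unless $S\subseteq I(a)$. We have

$$\mathbb E\,\varphi(u)\varphi(v)=\mathbb E\sum_S(-1)^{|S|}\hat\varphi_a(S)\hat\varphi_{a'}(S).$$

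The term $S=\emptyset$ contributes $\mathbb E_z\big(\mathbb E_i\,\hat\varphi_{a(z,i)}(\emptyset)\big)^2\ge0$.

Define a probability distribution $p_a$ on $I(a)$ by placing mass $\hat\varphi_a(S)^2$ on $\min S$ for each $S\ne\emptyset$, and mass $\hat\varphi_a(\emptyset)^2$ on $a_1$. Put

$$A=\sum_j\min\{p_a(j),p_{a'}(j)\},\qquad B=\sum_j\max\{p_a(j),p_{a'}(j)\}\le2.$$

Two applications of the Cauchy–Schwarz inequality give

$$\sum_{S\ne\emptyset}|\hat\varphi_a(S)\hat\varphi_{a'}(S)|\le\sum_j\sqrt{p_a(j)p_{a'}(j)}\le\sqrt{AB}\le2\sqrt{A/B}.$$

Now draw a sequence of independent uniform points $(j,y)\in[N]\times[0,1]$. For each chain $a$, let $\tau(a)$ be the coordinate $j$ of the first point with $y<p_a(j)$. Almost surely $\tau$ is a selector. For fixed $a,a'$, the first point accepted by either chain is accepted by both with probability $A/B$. Lemma 3.4(b) therefore gives $\mathbb E[A/B]\le5/N_0\le\eta^2$. By concavity of the square root, $\mathbb E\,\varphi(u)\varphi(v)\ge-2\eta$. ∎

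The choice of sizes in the next proof goes back to Pyber, Rödl and Szemerédi (1995). It was also used for the Hall ratio by Dvořák, Ossona de Mendez and Wu (2020) and by Steiner (2024).

**PROOF OF THEOREM 4.1.** Set

$$q=(K+1)^{5N^2},\qquad\lambda_j=(8k+7)^{N-j}\quad(0\le j\le N),\qquad n_j=q^{\lambda_0-\lambda_j}\quad(1\le j\le N).$$

Then $q\ge K$, $q\ge100m^2N$, $\eta^2q\ge9$, and $q\le n_1<\dots<n_N$.

The *level* of a node $u=(a,\sigma)$ of $T$ is $\ell(u):=a_{k-1}$. Replace $u$ by a set $W_u$ of $n_{\ell(u)}$ nodes, each of which inherits the chain, the signs and the level of $u$. For every edge $uv$ of $T$, named so that $\ell(u)\le\ell(v)$, join each node of $W_u$ to each node of $W_v$ independently with probability $p_{uv}=q/n_{\ell(u)}$. The expected number of these edges is $\mu_{uv}=qn_{\ell(v)}$.

The order of this graph is at most $mq^{\lambda_0-1}\le q^{\lambda_0}=(K+1)^{5N^2\lambda_0}$. We have

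$$5N^2\lambda_0\le2^{N^2},\qquad N_{i+1}^2\le2^{N_i^2},\qquad N_0^2\le36\eta^{-4}\le2^{2^{1/\eta}}.$$

Hence $5N^2\lambda_0\le t_0$, as required.

We claim that with positive probability the following three statements hold.

(i) For all $uv\in E(T)$, $A\subseteq W_u$ and $B\subseteq W_v$, the number $|[A:B]|$ differs from $p_{uv}|A||B|$ by at most $\eta\mu_{uv}$.

(ii) There are at most $n_1$ cycles of length at most $2k$.

(iii) For $1\le j<N$ and $1\le s\le q^4n_j$, any $s$ nodes of levels greater than $j$ span fewer than $(1+\frac1{2k})s$ edges.

For one edge $uv$, with $\nu=n_{\ell(v)}\ge q$, statement (i) fails with probability at most $4^\nu\cdot2\exp(-\eta^2q\nu/3)\le2\exp(-q)$. So (i) fails with probability at most $2m^2/q$.

Every edge probability is at most $q^{1+\lambda_1-\lambda_0}$. The expected number of cycles in (ii) is thus at most $\sum_{l\le2k}q^{2\lambda_1l}\le2q^{4k\lambda_1}$. Since $n_1=q^{(8k+6)\lambda_1}$, statement (ii) fails with probability at most $2/q$.

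For (iii), fix $j$ and $s$, and put $\lambda=\lambda_{j+1}$ and $l=\lceil(1+\frac1{2k})s\rceil$. The relevant edge probabilities are at most $p=q^{1+\lambda-\lambda_0}$. Moreover,

$$6q^{\lambda_0}p\le q^{3\lambda},\qquad2sp\le q^{6+\lambda-(8k+7)\lambda}\le q^{-8k\lambda}.$$

The probability that some $s$ of these nodes span at least $l$ edges is therefore at most

$$\Big(\frac{3q^{\lambda_0}}s\Big)^s(2sp)^l\le\Big(6q^{\lambda_0}p\,(2sp)^{1/(2k)}\Big)^s\le q^{-s}.$$

So (iii) fails with probability at most $2N/q$. The three failure probabilities have sum less than one, and the claim follows.

Fix a graph satisfying (i)–(iii), and delete one edge from each cycle of length at most $2k$. Call the result $G=[V,E]$.

*The weighting.* Give every edge in $[W_u:W_v]$ the weight $\pi_{uv}/\mu_{uv}$. At most $n_1\le\eta\mu_{uv}$ of these edges were deleted, so (i) gives $w(E)\ge1-2\eta$. Let $U\subseteq V$ and $\alpha_u=|U\cap W_u|/|W_u|$. By (i),

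$$w(\delta(U))\le\sum_{uv\in E(T)}\pi_{uv}\big(\alpha_u(1-\alpha_v)+\alpha_v(1-\alpha_u)\big)+2\eta.$$

The sum is the expected weight of a random cut of $T$, so it is at most $\frac12+\eta$ by Lemma 4.3. Thus

$$\frac{\operatorname{mc}(w)}{w(E)}\le\frac{\frac12+3\eta}{1-2\eta}\le\frac12+5\eta.$$

*Small coefficients.* Let $c\in\{0,\dots,K\}^E$ have support $F\neq\emptyset$. We must show that $d(c)\le4c(E)/k$.

By (i), for every $j$ the nodes of levels at most $j$ span at most $m^2qn_j\le q^2n_j/k$ edges. In particular, there is a least $j\in[N]$ with $|F|\le q^3n_j$. Fix this $j$. We delete edges from $F$ in three steps.

First delete the edges whose endnodes both have level less than $j$. If $j=1$ there are none. Otherwise their $c$-weight is at most

$$Kq^2n_{j-1}/k\le q^3n_{j-1}/k<|F|/k\le c(E)/k.$$

Next, for $1\le r\le k-1$, let $U_r$ be the set of nodes whose chains have fewer than $r$ entries that are at most $j$. By (3.1) and (4.2), the cuts $\delta(U_r)$ are pairwise disjoint. Choose $r$ with $c(\delta(U_r))\le c(E)/(k-1)$, put $U=U_r$, and delete the edges of $\delta(U)$.

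The remaining edges inside $V\setminus U$ form a bipartite graph. To see this, let such an edge have endnodes of types $(a,\sigma)$ and $(a',\sigma')$. Neither endnode is in $U$, so $a_1,a'_1\le j$. One endnode has level at least $j$, say $a_{k-1}\ge j$, and then $a_k,a'_k\ge j$ by closeness. Hence $j\in I(a)\cap I(a')$, and $\sigma(j)=-\sigma'(j)$ by (4.2). So the signs at $j$ give a bipartition.

It remains to treat $F\cap E(U)$. The chain of a node in $U$ has at most $k-2$ entries that are at most $j$, so its level exceeds $j$. Consider a connected subgraph formed by $l\ge1$ edges of $F\cap E(U)$, with $s$ nodes. Then $s\le2|F|\le q^4n_j$. If it is not a tree, then $l\ge s>2k$, and (iii) gives

$$l-s+1<\frac s{2k}+1<\frac lk.$$

Applying this to components, we see that every $F'\subseteq F\cap E(U)$ contains a forest with at least $(1-1/k)|F'|$ edges.

Run the greedy forest algorithm on $F\cap E(U)$ in order of nonincreasing $c$-weight. For every $i$ it keeps at least $(1-1/k)i$ of the first $i$ edges. By summation by parts, it keeps at least a fraction $1-1/k$ of the weight. Delete the edges it rejects.

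What is left of $F$ is bipartite, and the deleted weight is at most $\big(\frac1k+\frac1{k-1}+\frac1k\big)c(E)\le4c(E)/k$. ∎

## 5. Heavy cuts in almost bipartite graphs of moderate order

We now show that the tower in Theorem 4.1 cannot be avoided. The first step treats edges lying near a small node set $H$. Their weights may be arbitrarily small, and may vary over an arbitrarily large range.

**LEMMA 5.1.** *Let $G$ be $(\varepsilon,K)$-bipartite, let $k\ge1$ be an integer, and let $0<\theta\le1$ satisfy $\varepsilon k\le\theta^4$. Let $\omega>0$, and let $w$ be a weighting with $w_e\le K\omega$ for all $e$. Suppose that every endnode of an edge of positive weight has distance less than $k$ from $H\subseteq V$. Then*

$$d(w)\le\theta\,\big(\omega|H|+13\,w(E)\big).$$

**PROOF.** Put $W=w(E)$. We may assume that $W>0$, so that $H\ne\emptyset$. We may also assume that $W>\theta\omega$, since $d(w)\le W$.

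Take a shortest path forest rooted at $H$ which spans the nodes at distance less than $k$ from $H$. Give each node $v$ the mass $w(\delta(v))$. The total mass is $2W$. Process the forest nodes outside $H$ in order of decreasing depth. Let $D(v)$ be the union of $\{v\}$ and the sets $D(v')$ of the unmarked children $v'$ of $v$, and *mark* $v$ if $D(v)$ has mass greater than $\omega$.

Let $S$ consist of $H$ and the marked nodes. The sets $D(v)$ of the marked nodes are disjoint, so

$$\omega|S|\le\omega|H|+2W.\tag{5.2}$$

Call the components of the forest minus $S$ *pieces*. A piece is the set $D(v)$ of its top node $v$, which is unmarked. So every piece has mass at most $\omega$.

For an edge $e=uv$ of positive weight, follow the forest upwards from $u$ and from $v$ until $S$ is reached. Together with $e$, these two possibly empty paths form a walk $Z_e$ of length $l_e<2k$ with both ends in $S$. A map $\sigma:S\to\{-1,1\}$ *violates* $e$ if the product of its values at the two ends of $Z_e$ differs from $(-1)^{l_e}$.

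Extend $\sigma$ by giving each forest node outside $S$ the sign opposite to that of its parent. The resulting cut misses $e$ exactly when $\sigma$ violates $e$. Hence every $\sigma$ violates edges of total weight at least $d(w)$.

We introduce two kinds of *bundles*. Every edge forms a bundle by itself. Every piece gives a further bundle, consisting of the forest edges from its nodes to their parents. An edge of $G$ belongs to at most two bundles. We say that $e$ *uses* its own bundle and the bundles of the pieces containing its endnodes. These at most three bundles cover $Z_e$. If $e$ is drawn with probability $w_e/W$, then each bundle is used with probability at most $K\omega/W$.

Draw $s=\lceil W/(\theta^2\omega)\rceil\le2W/(\theta^2\omega)$ edges independently in this way. By Hoeffding's inequality, the following statement fails with probability at most $2^{|S|}\exp(-2|S|)<1/2$:

$$\text{every }\sigma\text{ violates at least }\ s\,d(w)/W-\sqrt{s|S|}\ \text{ samples.}\tag{5.3}$$

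Let $Y_b$ be the number of samples using the bundle $b$. It is binomial with mean at most $2K/\theta^2$, and these means have sum at most $3s$. Thus $\mathbb E\sum_bY_b^2\le3s(1+2K/\theta^2)\le9sK/\theta^2$. With probability at least $1/2$,

$$\sum_bY_b^2\le18sK/\theta^2.\tag{5.4}$$

Fix a sample satisfying (5.3) and (5.4).

For $g\in E$, let $m_g$ be the number of samples whose walks contain $g$, and put $c_g=\min\{m_g,K\}$. Then $c(E)\le2ks$. Since $G$ is $(\varepsilon,K)$-bipartite, there is a signing of $V$ whose set $X$ of uncut edges satisfies $c(X)\le2\varepsilon ks$. If the restriction of this signing to $S$ violates a sample, then the walk of that sample contains an edge of $X$.

The edges $g\in X$ with $m_g\le K$ account for at most $2\varepsilon ks\le2\theta s$ samples. There are at most $2\varepsilon ks/K$ other edges in $X$, and they belong to at most $4\varepsilon ks/K$ bundles. By (5.4) and the Cauchy–Schwarz inequality, they account for at most

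$$\sqrt{\frac{4\varepsilon ks}K\cdot\frac{18sK}{\theta^2}}\le9\theta s$$

samples. Comparing with (5.3) and using (5.2), we obtain

$$d(w)\le11\theta W+W\sqrt{|S|/s}\le11\theta W+\theta\sqrt{W\omega|S|}\le11\theta W+\tfrac\theta2\big(3W+\omega|H|\big).\qquad∎$$

To apply the lemma we divide the graph into parts and assign a scale of weights to each part. The edges of a part should not exceed its scale, and its nodes should be near edges which reach that scale. A selector provides such a division.

**THEOREM 5.5.** *Let $G$ be an $(\varepsilon,K)$-bipartite graph of order at most $n$, where $n\ge2$. Put $t=\log n/\log(K+1)$ and $L=\log^*t$. Then every weighting $w$ satisfies*

$$d(w)\le71\,(\varepsilon2^L)^{1/5}\,w(E).$$

**PROOF.** Put $\rho=(\varepsilon2^L)^{1/5}$. We may assume that $w(E)=1$ and $\rho<1/71$. If $\varepsilon<1/n$, then $G$ has no odd cycle and $d(w)=0$. So assume that $\varepsilon\ge1/n$.

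Delete all edges of weight at most $n^{-3}$, and then all isolated nodes. The deleted weight is at most $1/n\le\varepsilon\le\rho$. From now on we work in the remaining graph.

Let $B=K+1$, and define the integer $\ell(e)$ by $B^{\ell(e)-1}<w_e\le B^{\ell(e)}$. These integers lie in $X=(-3t,0]\cap\mathbb Z$, and $|X|=\lceil3t\rceil\le\operatorname{tow}(L+2)$. Put

$$s=\lceil1/\rho\rceil,\qquad k=9s2^{L+2},\qquad\theta=3\rho.$$

Then $\theta<1$ and $\varepsilon k=36s\rho^5\le72\rho^4\le\theta^4$.

For a node $v$ and $i\in[k]$, let $a_i(v)$ be the largest value of $\ell(e)$ over the edges $e$ having an endnode at distance less than $i$ from $v$. Then $a(v)$ is a $k$-chain in $X$, and adjacent nodes have close chains. By Lemma 3.2 and averaging, there is a selector $\tau$ for which the edges between different sets

$$V_j:=\{v\mid\tau(a(v))=j\},\qquad j\in X,$$

have total weight at most $7/s\le7\rho$.

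Let $w^j$ agree with $w$ on $E(V_j)$ and vanish elsewhere. Let $H_j$ be the set of endnodes of the edges with $\ell(e)\ge j$, and put $\omega_j=B^j/K$. For $v\in V_j$ we have $a_1(v)\le j\le a_k(v)$. The first inequality shows that $w^j_e\le K\omega_j$ for all $e$. The second shows that $v$ has distance less than $k$ from $H_j$. Lemma 5.1 gives

$$d(w^j)\le\theta\big(\omega_j|H_j|+13\,w^j(E)\big).$$

Furthermore,

$$\sum_j\omega_j|H_j|\le\frac2K\sum_e\sum_{j\le\ell(e)}B^j\le\frac{2B}{K^2}\sum_eB^{\ell(e)}\le\frac{2B^2}{K^2}\le8.$$

The sets $V_j$ are disjoint, so optimal cuts for the weightings $w^j$ can be combined into one cut. For the original weighting this yields $d(w)\le\rho+7\rho+21\theta=71\rho$. ∎

## 6. The integrality gap and final remarks

**PROOF OF THEOREM 2.2.** Put $\varepsilon=710^{-5}2^{-L}$. Let $G$ have order at most $n$, let $w(E)=1$, and let $x\in P_K(G)$. If $w^Tx\le1-\varepsilon/10$, then $w^Tx/\operatorname{mc}(w)\le2-\varepsilon/5$.

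Otherwise the edges with $x_e<1-\varepsilon$ have weight at most $1/10$. By (2.1), the other edges form an $(\varepsilon,K)$-bipartite graph. By Theorem 5.5, some cut contains at least $9/10$ of their weight. Hence $\operatorname{mc}(w)\ge0.81$, and the ratio is again at most $2-\varepsilon/5$. Since $5\cdot710^5<2^{50}$, the first inequality follows.

For the second inequality put $h=L-\log^*L-5$. It suffices to show that $2-\gamma(n,K)\le28\cdot2^{-h}$. This is trivial for $h<4$, because $\gamma(n,K)\ge1$. For $h\ge4$ apply Theorem 4.1 with $\eta=2^{-h}$. Then

$$h+\log^*(1/\eta)+3\le h+\log^*L+4=L-1,$$

so $t_0\le\operatorname{tow}(L-1)<\log n/\log(K+1)$. The graph therefore has order at most $n$. The point with all coordinates $1-4\eta$ belongs to $P_K(G)$, and so

$$\gamma(n,K)\ge\frac{1-4\eta}{\frac12+5\eta}\ge2-28\eta.\qquad∎$$

**PROOF OF THEOREM 2.3.** Existence and the upper bound follow from Theorem 4.1 with $h=\lceil\log(1/\varepsilon)\rceil+2$ and $\eta=(\beta-\frac12)/5$. Conversely, for any such graph Theorem 5.5 gives $1-\beta\le71(\varepsilon2^L)^{1/5}$, that is,

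$$L\ge\log\frac1\varepsilon-5\log\frac{71}{1-\beta}.\qquad∎$$

Extending $w$ and $x$ by zeros shows that $\gamma(n,K)$ is also the gap of the complete graph on $n$ nodes. So for complete graphs no list of facets with integral coefficients of size $n^{o(1)}$ improves asymptotically on the factor 2. On the other hand, for every fixed $\alpha>0$, the system of all valid inequalities with integral coefficients of absolute value at most $n^\alpha$ has gap bounded away from 2.

For much larger $K$, a standard sampling argument gives $\gamma(n,K)\le1+4\sqrt{n/K}$. Let $w(E)=1$ and $x\in P_K(G)$. Draw $K$ edges independently according to $w$, and let $c$ record their multiplicities. By Hoeffding's inequality and a union bound over the cuts, some outcome satisfies both $c^Tx/K\ge w^Tx-\sqrt{n/K}$ and $\operatorname{mc}(c)/K\le\operatorname{mc}(w)+\sqrt{n/K}$. The bound now follows from $c^Tx\le\operatorname{mc}(c)$ and $\operatorname{mc}(w)\ge1/2$. Hence all valid inequalities with coefficients up to the quadratic size reached by Barahona, Grötschel and Mahjoub (1985) together have gap $1+o(1)$.

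Two questions remain open. The bounds of Theorem 2.2 differ by a factor of order $2^{\log^*L}$, and we do not know which is closer to the truth. We also do not know the asymptotic value of $\gamma(n,\lfloor n^\alpha\rfloor)$ for any fixed $0<\alpha<1$.
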